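# Output-Polynomial Closed Pattern Mining in Attribute Graphs, in Trees, and at Fixed Thresholds in All Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arimura and Uno showed that frequent closed attribute trees can be mined in output-polynomial time, and proposed this as a first step towards general trees and graphs. In this paper, we study the general problem for rooted patterns under one-to-one matching. We call a pattern closed if no edge can be added to it so that all of its matching functions extend. For *attribute graphs*, which may have shared nodes and cycles, this is the usual closedness with respect to occurrence sets, but one occurrence set may carry exponentially many closed patterns. We show that the frequent closed attribute graphs can nevertheless be listed in output-polynomial time, for every threshold on the number of occurrences. For *arbitrary* labeled graphs and every fixed threshold, we list the frequent closed patterns, together with their matching functions, in time polynomial in the size of the input and of this output. For arbitrary ordered or unordered trees and every threshold, we obtain polynomial delay. All three algorithms use polynomial space. Finally, the result for arbitrary graphs does not extend to unbounded thresholds unless P = NP.

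**Keywords:** frequent closed pattern mining, graph mining, tree mining, attribute graph, equivalent occurrence, reverse search, output-sensitive algorithm.

## 1 Introduction

Closed patterns summarize the frequent patterns of a database without losing their occurrences, and they can be exponentially fewer. An algorithm profits from this only if its running time is governed by the closed patterns themselves. Such an algorithm was given for itemsets by Uno et al. [15], and by Arimura and Uno [1] for *attribute trees*, in which siblings have distinct labels.

The goal stated in [1] is efficient closed pattern discovery for general trees and graphs. Its conclusion names two extensions, in the language of description logic. *Equivalence constraints* let two paths meet in one node. *Non-functional roles* let siblings share a label. Under one-to-one matching, each extension destroys the unique least general generalization on which the algorithm of [1] rests.

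In this paper, we show that each extension alone still admits an output-polynomial time algorithm, and that both together admit one for every fixed threshold. We keep the one-to-one matching of [1], and call a pattern *closed* if there is no larger pattern to which all of its matching functions extend. Let $n$ be the size of the database, $\sigma$ the frequency threshold, $N$ the number of frequent closed patterns, and $M$ the total number of their matching functions.

1. **Attribute graphs (Theorem 1).** If the edges leaving each node have distinct labels and frequency counts root positions, as in [1], then the problem is solvable in $N^2\cdot\mathrm{poly}(n)$ time for every $\sigma$.
2. **All graphs (Theorem 2).** With no restriction on labels, degrees or treewidth, it is solvable in $n^{\sigma+O(1)}M^3$ time. For fixed $\sigma$, this is output-polynomial when patterns are reported with their matching functions.
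3. **All trees (Theorem 4).** For ordered or unordered forests, it is solvable with polynomial delay for every $\sigma$, however large $M$ is.
4. **Hardness (Theorem 5).** For general graphs with $\sigma$ in the input, no algorithm runs in time polynomial in $n$ and $M$ unless P = NP.

All the algorithms use space polynomial in $n$. Results 2 and 3 also hold when frequency counts documents.

The main difficulty in graphs is that a new node may collide with old nodes, and with different ones in different occurrences. To move from one closed pattern to another, we must then delete nodes as well as add them, and there may be exponentially many ways to do so. We single out a family of deletions that reaches every closed pattern, can be generated without dead ends, and maps injectively into the output.

**Related Works:** The method of [1,15] was extended to accessible and strongly accessible set systems by Arimura and Uno [2] and Boley et al. [5]. These frameworks assume a unique closure. Our notion of closedness comes from the *equivalent occurrence* of Yan and Han [16] and the *occurrence matching* of Chi et al. [6], and is essentially the one mined by cgSpan [14]. These miners come without output-sensitive bounds. The two graph miners must also detect exceptional cases in which their pruning would lose closed patterns.

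If closedness is defined only by the set of data trees containing a pattern, mining is hard already for trees, by the work of Kimelfeld and Kolaitis [9]. For that notion, Komoto, Kurita and Ono [10] obtained polynomial delay for unlabeled unordered trees of height two. They showed that height three, or height two for ordered trees, is as hard as hypergraph dualization.

Our search follows reverse search [4]. The idea of defining a parent by greedy completion along a breadth-first order is due to Conte et al. [8], who built on Cohen, Kimelfeld and Sagiv [7]. Conte et al. list the maximal isomorphisms between connected induced subgraphs of two graphs. These frameworks list inclusion-maximal sets, whereas closed patterns are nested and are subject to a threshold. To our knowledge, no output-polynomial algorithm was known for any of the problems in results 1–3.

**Organization of This Paper:** Section 2 defines the problem. Section 3 introduces addresses and a greedy closure. Section 4 gives the algorithms for graphs, and Section 5 those for trees. Section 6 proves the hardness result, and Section 7 concludes.

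## 2 Preliminaries

In this section, we define graphs, matching functions and closed patterns.

### 2.1 Attribute Graphs and Patterns

Let $\mathcal A$ be a set of labels. A *graph* consists of a finite set $V$ of nodes and a finite set $E\subseteq V\times\mathcal A\times V$ of edges. An edge $(u,a,v)$ is an *$a$-edge* with *tail* $u$ and *head* $v$, and $v$ is an *$a$-successor* of $u$. A *forest* is an acyclic graph in which each node is the head of at most one edge.

**Definition 1.** An *attribute graph* is a graph in which every node has at most one $a$-successor for each label $a$.

A *pattern* is a graph with a root from which all nodes are reachable. For patterns $S$ and $T$, we write $S\subseteq T$ if $S$ is a subgraph of $T$ with the same root. If $e$ is an edge with its tail in $S$, then $S+e$ is the pattern obtained by adding $e$. The head of $e$ may be an old node or a new one.

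### 2.2 Databases, Matching Functions, and Closed Patterns

A *database* is a graph $D=(V,E)$ with a set $R\subseteq V$ of *positions* and a partition of $R$ into *documents*. Its size is $n=|V|+|E|$. A collection of graphs is represented by its disjoint union.

A *matching function* of a pattern $S$ is a one-to-one map $\varphi$ from the nodes of $S$ to $V$ that sends the root into $R$ and satisfies $(\varphi(u),a,\varphi(v))\in E$ for every edge $(u,a,v)$ of $S$. We write $\Phi(S)$ for the set of these functions, and $Occ(S)$ for the set of images of the root. The pattern *occurs* if $\Phi(S)\neq\emptyset$.

The threshold $\sigma$ is an integer between 1 and the number of documents. A pattern $S$ is *frequent* if $Occ(S)$ meets at least $\sigma$ documents. When every document is a single position, this means $|Occ(S)|\ge\sigma$, and we speak of *position frequency*.

**Definition 2 (Closed patterns).** We write $S\trianglelefteq T$ if $S\subseteq T$ and every member of $\Phi(S)$ extends to a member of $\Phi(T)$. An occurring pattern $S$ is *closed* if $S\trianglelefteq T$ implies $S=T$. An edge $e\notin S$ is *safe for* $S$ if $S\trianglelefteq S+e$.

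> CLOSED PATTERN MINING PROBLEM FOR GRAPHS
> Given a database and a threshold $\sigma$, output one member of each isomorphism class of frequent closed patterns.

We denote the number of these classes by $N$, and the sum of $|\Phi(T)|$ over their representatives by $M$. An algorithm has *polynomial delay* if the time before, between and after its outputs is polynomial in $n$.

**Lemma 1.** *Let $S$ be an occurring pattern and $S\subseteq S'\subseteq T$.*

1. *$Occ(T)\subseteq Occ(S)$, with equality if $S\trianglelefteq T$.*
2. *The relation $\trianglelefteq$ is transitive, and $S\trianglelefteq T$ implies $S\trianglelefteq S'$.*
3. *$S$ is closed iff no edge is safe for it.*
4. *There is a closed pattern $S^*$ with $S\trianglelefteq S^*$. If $S$ is frequent, then $|\Phi(S)|\le M$.*

**Proof:** Parts 1 and 2 follow by restricting and extending matching functions. A pattern that properly contains $S$ has a new edge with its tail in $S$, so part 3 follows from part 2. For part 4, add safe edges as long as possible. This stops, since an occurring pattern has at most $n$ edges. The result $S^*$ has the same occurrence set as $S$, and $|\Phi(S)|\le|\Phi(S^*)|$. □

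In an attribute graph, a matching function is determined by the image of the root, so $M\le nN$. We let $\theta$ stand for a bound of the form $\mathrm{poly}(n)$ if $D$ is an attribute graph, and $M\cdot\mathrm{poly}(n)$ otherwise.

**Lemma 2.** *For a frequent pattern $S$, we can run through $\Phi(S)$ in time $\theta$ and polynomial space. Within the same bounds, we can decide whether an edge $e$ is safe for $S$ and whether $S+e$ is frequent.*

**Proof:** Order the edges of $S$ so that every initial segment is a pattern, and build matching functions by backtracking. Each segment is frequent. It therefore has at most $M$ matching functions, and at most $n$ in an attribute graph. For the two tests, try to extend each member of $\Phi(S)$ to $e$. □

### 2.3 Relationship to Other Models

- Node labels are handled by including the label of the head in each edge label, and by making one run for each root label, with $R$ the set of nodes carrying it. An undirected edge is a pair of opposite edges.
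- If $D$ is an attribute graph and $S\subseteq T$, then $S\trianglelefteq T$ iff $Occ(S)=Occ(T)$. For attribute forests and position frequency, our problem is thus that of [1], apart from the empty tree.
- If labels repeat, one position can carry several matching functions. The relation $\trianglelefteq$ is then the equivalent occurrence of [16], with the inclusion of $S$ in $T$ held fixed. A pattern that is maximal for its set of positions, or of documents, is closed in our sense. The converse fails, so Theorem 4 does not conflict with the hardness results of [9,10].

## 3 Characterization of Closed Graph Patterns

In this section, we describe closed patterns as the fixed points of a greedy procedure. Here and in Section 4, we fix a position $x$. An *$x$-pattern* is a subgraph of $D$ that is a pattern with root $x$. Every occurring pattern is isomorphic to an $x$-pattern for some $x$. Over all $x$ together, there are at most $M$ frequent closed $x$-patterns.

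### 3.1 Addresses

Fix a linear order on $E$. We compare sequences of edges first by length and then lexicographically.

Let $T$ be an $x$-pattern. The *address* $ad_T(u)$ of a node $u\in T$ is the least path from $x$ to $u$ in $T$. An edge $f$ of $D$ with tail $u\in T$ has the address $ad_T(f)=ad_T(u)\,f$, whether or not $f$ belongs to $T$. Distinct edges have distinct addresses, and enlarging $T$ can only decrease addresses.

We write $T({\le}\gamma)$ for the subgraph formed by $x$ and the edges of $T$ with address at most $\gamma$. We define $T({<}\gamma)$ likewise. Two $x$-patterns *agree up to* $\beta$ if every edge of $D$ that has an address at most $\beta$ in one of them has the same address in the other.

**Lemma 3.** *Let $S$ and $T$ be $x$-patterns.*

1. *$T({\le}\gamma)$ and $T({<}\gamma)$ are $x$-patterns whose nodes have the same addresses as in $T$. Moreover, $T({<}\gamma)$ contains the tail of every edge $f$ with $ad_T(f)\le\gamma$.*
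2. *Let $S\subsetneq T$, and let $f$ be the* first new edge, *that is, the edge of $T\setminus S$ with the least address $\beta$ in $T$. Then $S$ and $T$ agree up to $\beta$. In particular, the tail of $f$ is in $S$, $ad_S(f)=\beta$, and $S({<}\beta)=T({<}\beta)$.*

**Proof:** A prefix of a least path is a least path. Hence the address of each edge on the path $ad_T(w)$ is a prefix of $ad_T(w)$, and so is at most $ad_T(w)$. For $f=(u,a,v)$ we have $ad_T(u)<ad_T(f)$, and also $ad_T(v)\le ad_T(f)$ if $f\in T$. This gives part 1.

For part 2, note that $T({<}\beta)\subseteq S\subseteq T$. Suppose $ad_T(g)\le\beta$. By part 1, the tail of $g$ has the same address in $T({<}\beta)$ and in $T$, and hence also in $S$. Finally, $ad_S(g)\le\beta$ implies $ad_T(g)\le\beta$. □

### 3.2 The Greedy Closure

**Definition 3 (Greedy closure).** For an $x$-pattern $S$, we obtain $Clo(S)$ by repeatedly adding the edge of $D$ of least address that is safe for the current pattern, until there is none.

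**Lemma 4.** *Let $S$ be an $x$-pattern and $T=Clo(S)$.*

1. *$S\trianglelefteq T$ and $T$ is closed. Moreover, $S$ is closed iff $S=T$.*
2. *The edges of $T\setminus S$ are added in increasing order of their addresses in $T$.*

**Proof:** If some edge is safe for an $x$-pattern, then the identity matching function extends to it, and its image is a safe edge of $D$. Part 1 thus follows from Lemma 1.

For part 2, let $S'\ne T$ be a stage of the procedure and $f$ the next edge added. Let $g$ be the first new edge of $T$ over $S'$. Since $S'\trianglelefteq T$, the edge $g$ is safe for $S'$. The greedy choice and Lemma 3 give
$$ad_T(f)\le ad_{S'}(f)\le ad_{S'}(g)=ad_T(g).$$
Therefore $f=g$. □

If $S$ is frequent, then $Clo(S)$ is computable in time $\theta$.

## 4 Output-Polynomial Time Algorithms for Closed Graphs

In this section, we give one search procedure for attribute graphs and for general graphs. The two cases differ only in how children are generated.

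### 4.1 Possible Approaches

Listing all frequent patterns and filtering them is not output-polynomial even for attribute trees [1]. The approach of [1] is to add a node to a closed pattern and take the closure. This is incomplete for graphs.

**Example 1.** Let nodes $x$ and $y$ each have edges labeled $a_j$ and $b_j$, for $j=1,\dots,k$. At $x$, the $a_j$-edge and the $b_j$-edge have the same head, for each $j$. All other heads are distinct. A pattern that occurs at both $x$ and $y$ has at most one of $a_j,b_j$ for each $j$. For position frequency and $\sigma=2$, there are $2^k$ closed patterns with occurrence set $\{x,y\}$, and adding any edge to one of them makes it infrequent.

We must therefore allow deletions. Trying all of them would take exponential time even when the output is small.

### 4.2 Tree-Shaped Search Space

Let $root_x$ be the greedy closure of the one-node pattern $\{x\}$. It is frequent.

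**Definition 4 (The parent).** Let $T\neq root_x$ be a closed $x$-pattern. Its *core index* $\gamma$ is the least address of an edge of $T$ such that $Clo(T({\le}\gamma))=T$. The edge $e$ with this address is the *core edge*, and $B=T({<}\gamma)$ is the *base*. The *parent* of $T$ is $Clo(B)$.

Thus $T=Clo(B+e)$. By Lemma 3, an edge with its tail in $B$ has the same address in $B$, $B+e$ and $T$.

**Lemma 5.** *The parent relation forms a tree with root $root_x$ on the frequent closed $x$-patterns.*

**Proof:** The parent $P=Clo(B)$ is closed, and $Occ(P)=Occ(B)\supseteq Occ(T)$. Since addresses can only decrease, $B\subseteq P({<}\gamma)$. By Lemma 4, $P({<}\gamma)$ is then a stage in the computation of $Clo(B)$, and so $Clo(P({<}\gamma))=P$. Hence either $P=root_x$, or the core index of $P$ is less than $\gamma$. There are finitely many addresses, so repeatedly taking parents leads to $root_x$. □

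**Lemma 6.** *In the notation of Definition 4, no edge with address less than $\gamma$ in $B+e$ is safe for $B+e$.*

**Proof:** Otherwise, the first edge added in computing $Clo(B+e)=T$ has address less than $\gamma$. Its address in $T$ is no larger, so it already belongs to $B$, a contradiction. □

### 4.3 Prefix-Preserving Closure Expansion with Deletions

Let $P$ be a frequent closed $x$-pattern. A *candidate* for $P$ is a pair $(Q,e)$ such that $Q\subseteq P$, $e$ is an edge of $D$ with its tail in $Q$, and $Q+e$ is frequent. Its *expansion* is the frequent closed $x$-pattern
$$Exp(Q,e)=Clo\bigl(Q({<}ad_Q(e))+e\bigr).$$
We need a short list of candidates whose expansions include all frequent children of $P$. Until the end of Section 4.5, $T$ denotes such a child, with core index $\gamma$, core edge $e=(u,a,v)$ and base $B$. Thus $B\trianglelefteq P$, and $B+e$ is frequent.

**Lemma 7.** *If $B\subseteq Q\subseteq P$ and $B+e\trianglelefteq Q+e$, then $(Q,e)$ is a candidate and $T=Exp(Q,e)$. If $v\in B$, this applies to $Q=P$.*

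**Proof:** The pattern $Q+e$ is frequent by Lemma 1. The case $Q=B$ is clear. Otherwise, let $f$ be the first new edge of $Q$ over $B$, with address $\beta$. Either $f=e$, or $f$ is safe for $B+e$. In both cases $\beta\ge\gamma$, by Lemma 6. Lemma 3 gives $ad_Q(e)=\gamma$ and $Q({<}\gamma)=B$, so $T=Exp(Q,e)$.

Now let $v\in B$. A matching function of $B+e$ is also one of $B$, and so it extends to $P$. The extension preserves $e$. Hence $B+e\trianglelefteq P+e$. □

It remains to treat the case $v\notin B$. For an $x$-pattern $G$ and a node set $Z\not\ni x$, let $G-Z$ consist of the nodes and edges of $G$ that remain reachable from $x$ when $Z$ is deleted. An edge of $G$ with its tail in $G-Z$ belongs to $G-Z$ unless its head is in $Z$.

### 4.4 Candidates for Attribute Graphs

In this subsection, $D$ is an attribute graph and frequency is position frequency. Fix $P$ and an edge $e=(u,a,v)$ of $D$ with $u\in P$ and $v\ne x$.

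For $y\in Occ(P)$, let $\varphi_y$ be the matching function of $P$ at $y$. Let $X$ be the set of those $y\in Occ(P)$ for which $\varphi_y(u)$ has an $a$-successor. For a node $w$ of $P$, put
$$K(w)=\{\,y\in X \mid \text{the $a$-successor of } \varphi_y(u) \text{ is } \varphi_y(w)\,\}.$$
These are the positions at which a new $a$-successor of $u$ would collide with $w$. The sets $K(w)$ are pairwise disjoint, because each $\varphi_y$ is one-to-one.

Give $w$ the *weight* $|K(w)|$, and let $C$ be the set of nodes of positive weight. If $v\in P$, then $x\in K(v)$ and so $v\in C$. For every $Q\subseteq P$ with $u\in Q$ and $v\notin Q$, we have
$$Occ(Q+e)\cap Occ(P)=X\setminus\bigcup_{w\in Q}K(w).\tag{1}$$

We call $Q$ *admissible* if $Q=P-Z$ for some $Z\subseteq C\setminus\{x\}$, $u\in Q$, $v\notin Q$, and the total weight of $Q$ is at most $|X|-\sigma$. By (1), $(Q,e)$ is then a candidate.

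**Lemma 8.**

1. *Every frequent child with core edge $e$ and $v\notin B$ equals $Exp(Q,e)$ for some admissible $Q$.*
2. *There are at most $N$ admissible patterns.*
3. *They can be listed with polynomial delay and polynomial space.*

**Proof:** For part 1, let $Q=P-(C\setminus B)$. Then $B\subseteq Q$, $v\notin Q$, and $Q$ and $B$ contain the same nodes of $C$. Since $Occ(B+e)\subseteq Occ(B)=Occ(P)$, equation (1) gives
$$Occ(B+e)=Occ(Q+e)\cap Occ(P).$$
This set has at least $\sigma$ members, so $Q$ is admissible. Matching functions are determined by their roots, so $B+e\trianglelefteq Q+e$. Lemma 7 now applies.

For part 2, equation (1) and disjointness show that $Occ(Q+e)$ determines $C\cap Q$. It therefore determines $Q=P-(C\setminus Q)$. By Lemma 1, $Occ(Q+e)$ is the occurrence set of a frequent closed pattern.

For part 3, we branch on pairs $(I,O)$ of disjoint sets of nodes of $P$. Here $x\in I$, every node of $I$ is reachable from $x$ within $I$, and $O\subseteq C$. Initially $I=\{x\}$ and $O=\{v\}\cap P$. A pair is *feasible* if some admissible pattern contains $I$ and avoids $O$.

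We claim that $(I,O)$ is feasible iff $P$ has a path $\pi$ from $x$ to $u$ that avoids $O$ and for which $I\cup\pi$ has weight at most $|X|-\sigma$. Necessity is clear. For sufficiency, delete $Z=C\setminus(I\cup\pi)$. This set contains $O$, and $P-Z$ contains $I\cup\pi$ and has the same weight. Thus feasibility is decided by one shortest-path computation, in which the nodes of $I$ cost nothing.

At a feasible pair, choose a node $w\notin I\cup O$ that is a successor in $P$ of a node of $I$. One branch adds $w$ to $I$. If $w\in C$, a second branch adds $w$ to $O$. The branches partition the admissible patterns of the pair, and we enter only the feasible ones. If there is no such $w$, the pair has exactly one admissible pattern, whose node set is $I$. The depth is at most $n$, and every leaf gives an output. □

### 4.5 Candidates for General Graphs

We now allow any database and any partition into documents. Collisions no longer have additive costs. Moreover, a collision can sometimes be repaired by moving the old node, so that many deletions lead to the same closed pattern. We first delete a few nodes to secure the frequency, and then delete only nodes that cannot be moved.

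Fix $P$ and $e=(u,a,v)$ with $u\in P$ and $v\ne x$. A *frame* is a pattern $G=P-(H\cup\{v\})$, where $H$ is a set of at most $\sigma$ nodes other than $x$, such that $u\in G$ and $G+e$ is frequent. There are at most $n^\sigma$ choices of $H$, and each is tested in time $\theta$.

**Lemma 9.** *For every frequent child with core edge $e$ and $v\notin B$, some frame $G$ satisfies $B\trianglelefteq G$.*

**Proof:** Choose $\psi_1,\dots,\psi_\sigma\in\Phi(B+e)$ with roots in distinct documents. Extend the restriction of $\psi_i$ to $B$ to some $\varphi_i\in\Phi(P)$. Let $w_i$ be the node with $\varphi_i(w_i)=\psi_i(v)$, if there is one. It lies outside $B$, since $\psi_i$ is one-to-one.

Let $H$ be the set of these nodes and $G=P-(H\cup\{v\})$. Then $B\subseteq G\subseteq P$, so $B\trianglelefteq G$. The restriction of $\varphi_i$ to $G$, extended by $v\mapsto\psi_i(v)$, is a matching function of $G+e$. Hence $G+e$ is frequent. □

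Fix a frame $G$. Let $Q\subseteq G$ contain $u$, and let $f=(p,b,w)$ be an edge of $G$ with $p\in Q$. We say that $f$ is *blocked in* $Q$ if $w\notin Q$ and some $\varphi\in\Phi(G)$ satisfies the following conditions:

(i) $\varphi(w)$ is an $a$-successor of $\varphi(u)$;

(ii) every $b$-successor of $\varphi(p)$ lies in $\varphi(Q)\cup\{\varphi(w)\}$.

This can be tested in time $\theta$. A blocked edge stays blocked when $Q$ grows, as long as its head stays outside $Q$.

**Lemma 10.** *If $f$ is blocked in $Q$, then $f$ is not safe for $Q+e$, and $f\notin Clo(Q+e)$. Conversely, if $Q\trianglelefteq G$, $f\notin Q$, and $f$ is not safe for $Q+e$, then $f$ is blocked in $Q$.*

**Proof:** Note that $w\neq v$, since $v\notin G$. Let $\varphi$ satisfy (i) and (ii). By (i), its restriction to $Q$, extended by $v\mapsto\varphi(w)$, is a matching function of $Q+e$. By (ii), this function leaves no unused $b$-successor of $\varphi(p)$, so $f$ is not safe. Since $Q+e\trianglelefteq Clo(Q+e)$, Lemma 1 gives $f\notin Clo(Q+e)$.

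Conversely, suppose that $\psi\in\Phi(Q+e)$ does not extend to $f$. Extend its restriction to $Q$ to some $\varphi\in\Phi(G)$. If $w\in Q$, then $\psi$ already preserves $f$, which is impossible. So $w\notin Q$, and all $b$-successors of $\varphi(p)$ lie in $\varphi(Q)\cup\{\psi(v)\}$. One of them is $\varphi(w)$, which is not in $\varphi(Q)$. Hence $\varphi(w)=\psi(v)$, and (i) and (ii) follow. □

Let $Z$ be a set of nodes of $G$ other than $x$, and let $Q=G-Z$. The *entry edge* of $w\in Z$, if it exists, is the edge of $G$ from $Q$ to $w$ with the least address in $Q$. We call $Z$ *good* if $u\in Q$ and every node of $Z$ has an entry edge that is blocked in $Q$. The empty set is good. If $Z$ is good, then $(G-Z,e)$ is a candidate, because $G+e$ is frequent.

**Lemma 11.**

1. *Every frequent child with core edge $e$ and $B\trianglelefteq G$ equals $Exp(G-Z,e)$ for some good set $Z$.*
2. *There are at most $M$ good sets.*
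3. *They can be listed in time $\theta$ per set and polynomial space.*

**Proof:** For part 1, let $F$ be the set of edges of $G\setminus B$ that have their tail in $B$ and address less than $\gamma$ in $B$. By Lemmas 6 and 10, all of them are blocked in $B$. Let $Z$ be the set of their heads. Then $Z$ is disjoint from $B$, so $Q=G-Z$ contains $B$.

If $Q\ne B$, then the first new edge of $Q$ over $B$ is neither in $F$ nor equal to $e$, so its address exceeds $\gamma$. In either case, $B$ and $Q$ agree up to $\gamma$, and $Q({<}\gamma)=B$. Consequently each node of $Z$ has its entry edge in $F$, and $Z$ is good. Also $ad_Q(e)=\gamma$, so $Exp(Q,e)=Clo(B+e)=T$.

For part 2, we show that $Z\mapsto Clo((G-Z)+e)$ is one-to-one on good sets. Its values are frequent closed $x$-patterns, so the bound follows.

Let $Z\ne Z'$ be good, and put $Q=G-Z$ and $Q'=G-Z'$. The set $Z$ consists exactly of the heads of the edges of $G$ that leave $Q$, and likewise for $Z'$. Hence $Q\ne Q'$. Let $U=Q\cup Q'$. Among the edges that belong to only one of $Q$ and $Q'$, let $f$ have the least address $\beta$ in $U$. By symmetry, assume that $f\in Q'\setminus Q$.

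By Lemma 3, the tail of $f$ is in $Q$ and $ad_Q(f)=\beta$. So the head $w$ of $f$ lies in $Z$. The entry edge $g$ of $w$ has address at most $\beta$ in $Q$, and hence in $U$. Its tail therefore lies in $U({<}\beta)\subseteq Q'$. Since $w\in Q'$ too, we have $g\in Q'\subseteq Clo(Q'+e)$. But $g$ is blocked in $Q$, so $g\notin Clo(Q+e)$ by Lemma 10.

For part 3, let $Z\ne\emptyset$ be good, and let $w\in Z$ have the entry edge of largest address. We claim that $Z'=Z\setminus\{w\}$ is good. Put $Q=G-Z$ and $Q'=G-Z'$, so that $Q\subsetneq Q'$. The first new edge of $Q'$ over $Q$ leads from $Q$ to a node of $Z\setminus Z'$, that is, to $w$. Its address $\beta$ thus exceeds the addresses of the entry edges of all nodes of $Z'$. Since $Q$ and $Q'$ agree up to $\beta$, these nodes keep their entry edges, which remain blocked. This proves the claim.

The rule $Z\mapsto Z'$ therefore arranges the good sets in a tree with root $\emptyset$ and depth at most $n$. The children of a set are found by testing its at most $n$ one-node extensions. Depth-first search gives the stated bounds. □

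### 4.6 Algorithm

For a frequent closed $x$-pattern $P$, the list $Cand(P)$ contains the following pairs, for each edge $e=(u,a,v)$ of $D$ with $u\in P$.

- If $v\in P$ and $P+e$ is frequent, it contains $(P,e)$.
- If $v\ne x$, the version for attribute graphs contains $(Q,e)$ for every admissible $Q$. The general version instead contains $(G-Z,e)$ for every frame $G$ and every good set $Z$.

By Lemmas 7, 8, 9 and 11, every frequent child of $P$ is the expansion of a member of $Cand(P)$. The list is generated when needed and is never stored.

We order the subgraphs of $D$ with a chosen root lexicographically, by root and then by edge set. The procedure $Next(P,T)$ returns the least frequent child of $P$ that is greater than $T$, or the least frequent child if $T=nil$. It returns $nil$ if there is none. It scans $Cand(P)$ once, computes each expansion and its parent, and keeps the best answer seen. Fig. 1 shows the algorithm.

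```
Algorithm CloGraph
 1  For each position x do:
 2    P := root_x;  T := nil;  Report(P).
 3    Repeat:
 4      T' := Next(P, T).
 5      If T' ≠ nil then P := T';  T := nil;  Report(P).
 6      Else if P ≠ root_x then T := P;  P := the parent of P.
 7      Else leave the loop.

Proc. Report(P)
 8  If P is the least of the images φ(P), φ ∈ Φ(P), then output P.
```

**Fig. 1.** A closed graph miner. It backtracks by recomputing parents, so it keeps no stack of patterns.

**Lemma 12.** *CloGraph solves the closed pattern mining problem in polynomial space. It makes at most $2M$ calls to Next, and takes $M\theta$ further time.*

**Proof:** By Lemma 5, lines 2–7 traverse the tree of frequent closed $x$-patterns depth-first and report each of them once. The images of a pattern are exactly its isomorphic copies among the $x$-patterns, over all $x$. So line 8 outputs one member of each isomorphism class.

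Each visited pattern accounts for at most one successful and one unsuccessful call to $Next$, and at most $M$ patterns are visited. A parent computation or a report takes time $\theta$. All subroutines use polynomial space. □

**Theorem 1.** *For attribute graph databases with position frequency and any threshold $\sigma$, all frequent closed patterns can be listed without duplicates in $N^2\cdot\mathrm{poly}(n)$ time and $\mathrm{poly}(n)$ space.*

**Proof:** By Lemma 8, one call to $Next$ takes $N\cdot\mathrm{poly}(n)$ time. Apply Lemma 12 with $M\le nN$. □

**Theorem 2.** *For arbitrary graph databases, with any partition into documents, all frequent closed patterns and their matching functions can be listed without duplicates in $n^{\sigma+O(1)}M^3$ time and $\mathrm{poly}(n)$ space.*

**Proof:** One call to $Next$ considers at most $n$ edges, $n^\sigma$ frames per edge, and $M$ good sets per frame. Each costs $M\cdot\mathrm{poly}(n)$ time, by Lemmas 2 and 11. Apply Lemma 12, and use Lemma 2 to print the matching functions. □

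For a large threshold, we can avoid the factor $n^\sigma$ by measuring the output at a lower threshold.

**Corollary 3.** *Suppose that at most $q$ nodes are reachable from each position, and let $M'$ be the value of $M$ at threshold $\lceil\sigma/q\rceil$. Then the problem at threshold $\sigma$ is solvable in $(M')^3\cdot\mathrm{poly}(n)$ time and polynomial space.*

**Proof:** In the proof of Lemma 9, group the functions $\psi_i$ by the node $w_i$, with one more group for those that have no such node. Since $w_i\neq x$, there are at most $q$ groups, and one has at least $\lceil\sigma/q\rceil$ members. It thus suffices to use frames with $|H|\le1$ for which $G+e$ is frequent at the lower threshold. Lemmas 2 and 11 then hold with $M'$ in place of $M$. We discard expansions that are not frequent at threshold $\sigma$. □

## 5 Polynomial-Delay Algorithms for Closed Trees

In this section, $D$ is a forest in which siblings may share labels. All occurring patterns are then trees, and the only possible safe edges lead to new leaves.

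We never list $\Phi(S)$. We only ask whether a matching function exists with prescribed images for some nodes. The usual bottom-up algorithm decides this in polynomial time. It assigns children by bipartite matching in the unordered case [12], and greedily from left to right in the ordered case.

### 5.1 Unordered Trees

Let $d_S(u,a)$ be the number of $a$-successors of $u$ in $S$. For an occurring pattern $S$, put
$$c_S(u,a)=\min\{\,d_D(\varphi(u),a)\mid\varphi\in\Phi(S)\,\}.$$
This number is computable in polynomial time, by trying all images of $u$.

**Lemma 13.** *A new $a$-edge from $u$ to a leaf is safe for $S$ iff $d_S(u,a)<c_S(u,a)$. In that case, every closed pattern $T\supseteq S$ has an $a$-edge at $u$ that is not in $S$.*

**Proof:** Since $D$ is a forest, the $a$-successors of $\varphi(u)$ that lie in $\varphi(S)$ are exactly the images of the $a$-successors of $u$. This gives the first claim. If $T\supseteq S$ is closed, then
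$$d_T(u,a)\ge c_T(u,a)\ge c_S(u,a)>d_S(u,a),$$
where the middle inequality holds because matching functions of $T$ restrict to $S$. □

Thus any sequence of safe additions to $S$ can be carried out inside any closed $T\supseteq S$. The results of two maximal sequences embed in each other, and so are isomorphic. We denote this unique closure by $S^*$.

**Lemma 14.** *The frequent closed unordered trees can be listed with polynomial delay and polynomial space.*

**Proof:** We define a canonical parent, in the manner of McKay [13]. The root of the search is the closure of the one-node pattern. Let $T$ be any other frequent closed tree. Put it into canonical form by sorting siblings recursively.

Let $T_0$ be the closure of the root node, formed inside $T$. While $T_j\ne T$, add to $T_j$ the first missing edge of $T$ in preorder, and let $T_{j+1}$ be the closure of the result, again formed inside $T$. Resolve all choices by preorder. The parent of $T$ is the last $T_j$ that differs from $T$.

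The parent is computable in polynomial time and depends only on the isomorphism class of $T$. It is closed, frequent and smaller than $T$. Moreover, $T$ is the closure of its parent plus one leaf.

To find the children of $P$, form $(P+e)^*$ for the at most $n^2$ leaf additions that leave $P+e$ frequent. Remove isomorphic repetitions, and keep the trees whose parent is $P$. The search tree has depth at most $n$, so depth-first search has polynomial delay and uses polynomial space. □

### 5.2 Ordered Trees

For ordered forests, matching functions and inclusions must preserve the order of siblings. Lemma 1 holds with the same proof, where adding an edge means inserting a leaf into a *gap*. A gap of a node is a place before, between or after its children. The last gap of a node on the rightmost branch is *outer*, and all other gaps are *inner*.

An $a$-leaf in a gap of $u$ is unsafe iff some matching function leaves no $a$-successor of the image of $u$ in the corresponding interval. We test this in polynomial time by trying all images of $u$ and of the at most two children next to the gap.

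Call an occurring tree *left-closed* if no leaf in an inner gap is safe. Discarding the other trees is the left-blanket pruning of Chi et al. [6]. We show that this pruning leaves no dead ends.

**Lemma 15.** *The frequent closed ordered trees can be listed with polynomial delay and polynomial space.*

**Proof:** Let $S$ be left-closed with at least two nodes, and let $S'$ be obtained by deleting its last node in preorder. Each inner gap of $S'$ is an inner gap of $S$ with the same neighbors. A matching function of $S$ that shows a leaf there to be unsafe restricts to one of $S'$ that does the same. So $S'$ is left-closed. Hence the frequent left-closed trees form a search tree of depth at most $n$ under rightmost expansion [3]. It contains all frequent closed trees, and children are found in polynomial time.

Now let $S$ be frequent and left-closed, and take a closed $T$ with $S\trianglelefteq T$. By Lemma 1, $T$ has no child in an inner gap of $S$. All its new nodes therefore follow those of $S$ in preorder, so $T$ is $S$ or a descendant of $S$ in the search tree. Thus every leaf of the search tree is closed. A depth-first search that outputs the closed trees has polynomial delay and uses polynomial space. □

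Combining Lemmas 14 and 15, we obtain the following theorem.

**Theorem 4.** *For ordered or unordered labeled forests, with any partition into documents and any threshold, the frequent patterns that are closed in the sense of Definition 2 can be listed without duplicates with polynomial delay and polynomial space.*

## 6 Hardness for Unbounded Thresholds

In this section, we show that the restrictions in Theorems 1 and 2 cannot simply be dropped. As in Lawler et al. [11], we build instances whose output is small unless a given formula is satisfiable.

**Theorem 5.** *Let $\sigma$ be part of the input. Unless P = NP, no algorithm solves the closed pattern mining problem in time polynomial in $n$ and $M$ in either of the following cases:*

1. *graphs with position frequency and $R=V$, even if every pattern has at most six matching functions per position;*
2. *attribute graphs with three positions per document.*

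**Proof:** Take a 3-CNF formula with $k$ variables and $m$ clauses, each with three distinct literals. Let $L$ be the graph with nodes $z_0,\dots,z_k$ and one node for each literal. It has edges $z_{j-1}\to\ell\to z_j$ for both literals $\ell$ of the $j$-th variable, and these $4k$ edges have distinct labels. Let $s$ and $t$ be two further labels, and let $L_\ell$ be $L$ with the extra edge $(z_k,t,\ell)$.

For case 1, the database contains, for each clause, a fresh copy of $L_\ell$ for each of its three literals. It also contains four *source* nodes for the clause, each with an $s$-edge to $z_0$ in each of these three copies. Set $\sigma=4m$. Labels repeat only at sources, and sources have no incoming edges, so there are at most $3!=6$ matching functions per position.

Each label other than $s$ appears on at most $3m$ edges. Hence a frequent pattern with an edge has only $s$-edges at its root, and it occurs at all $4m$ sources. We claim that some frequent pattern has a $t$-edge iff the formula is satisfiable.

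Given a satisfying assignment, take an $s$-edge, then the path from $z_0$ to $z_k$ through the false literals, and then a $t$-edge to a new node. This pattern occurs at every source, in a copy of $L_\ell$ with $\ell$ true.

Conversely, a frequent pattern with a $t$-edge contains a path from the root without $t$-edges, followed by a $t$-edge. After its initial $s$-edge, this path runs from $z_0$ to $z_k$. It visits one literal of each variable, and its labels determine which one. If the head of the $t$-edge lies on the path, then it is a visited literal $\ell$, and every clause contains $\ell$. Otherwise, since matching is one-to-one, every clause contains an unvisited literal, and we make all unvisited literals true. In both cases the formula is satisfiable. This proves the claim.

Suppose that the formula is unsatisfiable. Let $F$ be the pattern whose root has $s$-edges to three copies of $L$. By the claim, every frequent pattern $S$ with an edge is, up to isomorphism, contained in $F$. A matching function of $S$ chooses a source and assigns the branches of $S$ to distinct copies below it. It therefore extends to $F$, and $S\trianglelefteq F$. So the only possible frequent closed patterns are $F$ and the one-node pattern, and $M\le n+24m$.

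Now run the supposed algorithm for the time allowed when $M=n+24m$. The formula is satisfiable iff the algorithm fails to stop in this time or outputs a pattern with a $t$-edge. This decides 3-SAT in polynomial time.

For case 2, remove the sources. Let the three copies of $z_0$ belonging to each clause form a document, and set $\sigma=m$. The claim holds by the same argument. If the formula is unsatisfiable, then $L$ is the only frequent closed pattern, and $M=3m$. We conclude as before. □

## 7 Conclusion

In this paper, we extended output-polynomial closed pattern mining from attribute trees to attribute graphs and to all labeled trees, for arbitrary thresholds. For fixed thresholds, we extended it to all labeled graphs, with matching functions counted as output. Unless P = NP, the last result fails for unbounded thresholds, and the result for attribute graphs fails if documents are counted in place of positions.

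Two questions remain. The first is whether attribute graphs admit polynomial delay. The second is whether $M$ can be replaced by $N$ in Theorem 2, as it can for trees. Our results concern one-to-one matching only, and we have not evaluated the algorithms experimentally.
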